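\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\da}{\downarrow}

\begin{document}
\title{The most concentrated i.i.d.\ sums in $\Z_p$\\ with many summands or small atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Problems of Littlewood-Offord type ask how likely a random sum can be to take one prescribed value. Costa studied this question for the sum of $\ell$ i.i.d.\ variables in $\Z_p$ whose point probabilities are at most $\lambda\le 9/10$. The best possible bound follows from a theorem of Lev when $1/\lambda$ is an integer.

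Here $1/\lambda$ need not be an integer. We prove that there is an absolute constant $K$ such that, if $\lambda\le 9/10$, $p>2/\lambda$ is prime, $\ell\ge3$ and $\ell/\lambda\ge K$, then every extremal distribution is an affine image of the integer part of a uniform variable on a real interval of length $1/\lambda$. This gives the best possible bound, as a maximum over the position of the interval, for all but finitely many pairs $(\ell,\lfloor1/\lambda\rfloor)$ with $\ell\ge 3$. The constant $K$ is not computed.

As an application, we find the optimal bound in closed form for three summands and small $\lambda$, and to second order for fixed $\lambda$, large $\ell$ and large $p$. In both cases the distribution of least variance can fail to be extremal.
\end{abstract}

\section{Introduction}
Littlewood and Offord \cite{LO} and Erd\H{o}s \cite{E} bounded the probability that a sum of nonzero numbers with random signs takes a given value. Their question has since been asked for other summands and in other groups: see \cite{LR,JK} for variables with bounded point probabilities, \cite{JS} for general groups, and \cite{PS} for sums of distinct elements of $\Z_p$.

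This paper concerns the version studied by Costa \cite{C1} (see also \cite{C2}). Given a prime $p$, let $\F$ be the set of probability distributions on $\Z_p$ that are bounded by $\lambda$, and put
$$M(p,\lambda,\ell)=\max_{f\in\F}\ \max_{x\in\Z_p}\ \PP[Y_1+\dots+Y_\ell=x],$$
where the $Y_i$ are i.i.d.\ with distribution $f$. We call $f$ \emph{extremal} if it attains this maximum. The main theorem of \cite{C1} says that, for $\lambda\le9/10$ and $\ell\ge\ell_0$,
$$M(p,\lambda,\ell)\le\lambda\left(\frac{3}{\ell_0}\right)^{\nu}\qquad\mbox{whenever}\qquad p>\frac2\lambda\left(\frac{\ell_0}{3}\right)^{\nu},$$
with an absolute constant $\nu$ of about $2\cdot10^{-12}$.

More can be deduced from rearrangement inequalities. A theorem of Lev \cite{L}, developed further by Madiman, Wang and Woo \cite{MWW}, implies that the uniform distribution on an interval is extremal when $1/\lambda$ is an integer. In particular the correct exponent is $1/2$. Over $\Z$ this is due to Rogozin (see \cite{JK}) and to Leader and Radcliffe \cite{LR}. For other values of $\lambda$ the sharp results in the literature allow the summands to have different distributions, and they involve the distribution of least variance,
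$$q=(\lambda,\dots,\lambda,\,1-\lambda\lfloor1/\lambda\rfloor)\quad\mbox{on}\quad\{0,1,\dots,\lfloor1/\lambda\rfloor\}.$$
Ju\v{s}kevi\v{c}ius and Kurauskas \cite{JK} showed that, for an even number of independent integer summands, it is best to give half of them the distribution $q$ and the other half its reflection. Kurauskas \cite{K} proved an asymptotic version in which each summand has its own bound.

Those results do not determine $M(p,\lambda,\ell)$, since their optimal summands are not identically distributed. They also rely on linearity in each distribution, which reduces the problem to extreme points of $\F$. For i.i.d.\ summands one has to maximize a polynomial of degree $\ell$, and we will see that its maximum need not be at an extreme point.

For $s\in\R$, let $q_s$ be the distribution of $\lfloor V\rfloor$, where $V$ is uniform on $[s,s+1/\lambda]$. Thus $q_0=q$. Our main result, Theorem \ref{main}, provides an absolute constant $K$ with the following property. If
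$$\lambda\le9/10,\qquad p>2/\lambda,\qquad \ell\ge3,\qquad \ell/\lambda\ge K,$$
then every extremal distribution is an affine image of some $q_s$, and hence
$$M(p,\lambda,\ell)=\max_{0\le s<1}\ \max_{x\in\Z_p}\ q_s^{*\ell}(x).$$
In this range the bound of \cite{C1} is thereby replaced with an equality. The threshold does not depend on $p$, so we also cover sums that wrap around $\Z_p$ many times. The description of the extremal distributions is false for $\ell=2$. We do not compute $K$, and the range $\ell/\lambda<K$ remains open.

The paper proceeds as follows. Section 2 recalls the rearrangement inequalities and proves a stability statement for them. In Section 3 we derive an optimality condition and treat a fixed number of summands. In Section 4 we use Fourier analysis to treat a growing number of summands, and we deduce the main theorem.

In Section 5 we carry out the maximization over $s$ in two cases. The first is $\ell=3$, on which the argument of \cite{C1} is built. For $\lambda$ small enough and $p>2/\lambda$ we obtain
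$$M(p,\lambda,3)=\frac34\lambda+\frac{e(u)}4\lambda^3,$$
where $u$ is the distance from $1/\lambda$ to the nearest odd integer and $e$ is an explicit piecewise quadratic function. The second is that of fixed $\lambda\le 9/10$ with $1/\lambda\notin\Z$, $\ell\to\infty$ and $p>\ell\lceil1/\lambda\rceil$. There, if $\lambda$ is irrational, $q$ fails to be extremal for a set of $\ell$ of lower density at least $1/2$.

\section{Rearrangement inequalities for $\Z_p$}
From now on $\lambda\le9/10$ and $p>2/\lambda$, and we set $m=1/\lambda$ and $k=\lfloor m\rfloor$. Then $p$ is odd and $p\ge2k+1$. We denote by $U$ the uniform distribution on $\{0,\dots,k-1\}$, and by $\|y\|$ the distance from $y$ to $0$ in $\R/p\Z$. Affine maps $y\mapsto ay+b$ always have $a\ne0$. They preserve $\F$ and extremality.

\begin{defn}
A distribution $f\in\F$ is a \emph{fractional progression} if its support is an arithmetic progression and $f=\lambda$ at every term, except possibly the first and the last.
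\end{defn}
The fractional progressions are exactly the affine images of the $q_s$: take $(1-s)\lambda$ to be the mass of the first term.

We will use two results from additive combinatorics.
\begin{thm}[Pollard \cite{P}; Nazarewicz, O'Brien, O'Neill and Staples \cite{NOOS}]\label{pollard}
Let $A,B\subseteq\Z_p$ and let $t$ be an integer with $1\le t\le\min(|A|,|B|)$. Then
$$\sum_y\min\big(t,\one_A*\one_B(y)\big)\ge t\min(p,|A|+|B|-t).$$
If equality holds, $2\le t\le\min(|A|,|B|)-2$ and $|A|+|B|<p+t$, then $A$ and $B$ are arithmetic progressions with the same difference.
\end{thm}
\begin{thm}[Freiman, see {\cite[Theorem 2.11]{N}}]\label{freiman}
If $S\subseteq\Z_p$ satisfies $|S|<p/35$ and $|S+S|<2.4|S|-3$, then $S$ lies in an arithmetic progression with at most $|S+S|-|S|+1$ terms.
\end{thm}

For $h:\Z_p\to[0,\infty)$, let $h^\da_1\ge\dots\ge h^\da_p$ be its values and let $T_j(h)=h^\da_1+\dots+h^\da_j$. We write $h\prec H$ if $T_j(h)\le T_j(H)$ for all $j$, with equality for $j=p$. Equivalently, $h$ is a convex combination of rearrangements of $H$ (see \cite{MOA}). Every $f\in\F$ satisfies $f\prec q\prec U$. We call $H\ge0$ \emph{bell-shaped with midpoint} $z\in\frac12\Z$ if $H(y)$ is a non-increasing function of $\|y-z\|$. Such a function is a nonnegative combination of indicators of intervals centred at $z$, the whole group included.

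The next lemma is the inequality of \cite{L,MWW} in the form that we need. The one after it adapts an argument of \cite{JK} to $\Z_p$.
\begin{lem}\label{rearr}
If $h_1\prec H_1$ and $h_2\prec H_2$, with $H_1,H_2$ bell-shaped, then $h_1*h_2\prec H_1*H_2$. Moreover, $H_1*H_2$ is bell-shaped and its midpoint is the sum of the midpoints.
\end{lem}
\proof
For intervals $I,J$, the function $\one_I*\one_J$ is bell-shaped and gives equality in Theorem \ref{pollard} for every $t$. Hence, if $|A|=|I|$ and $|B|=|J|$, then $\sum(\one_A*\one_B-t)_+\le\sum(\one_I*\one_J-t)_+$ for all $t\ge0$, which means that $\one_A*\one_B\prec\one_I*\one_J$.

By convexity of $T_j$ we may assume that $h_i$ is a rearrangement of $H_i$. Expand all four functions in their level sets. The claim follows because $T_j$ is subadditive, and is additive on bell-shaped functions with a common midpoint.
\endproof

For $f\in\F$ we put $\check f(y)=f(-y)$, $\phi=f*\check f$ and $\psi=q*\check q$. Since $\phi$ is even and maximal at $0$, it has a rearrangement $\phi^\#$ that is bell-shaped with midpoint $0$.
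\begin{lem}\label{auto}
The function $\psi$ is bell-shaped with midpoint $0$, and $\phi\prec\psi$.
\end{lem}
\proof
The level sets of $q$ are $[0,k-1]$ and $[0,k]$. So $\psi$ is a nonnegative combination of four convolutions of intervals, with midpoints $0,0,\frac12,-\frac12$. Each of these takes its $2n+1$ largest values on $[-n,n]$. Thus the even function $\psi$ is bell-shaped, and the previous proof gives $T_j(\phi)\le T_j(\psi)$ for odd $j$. For even $j$, both functions satisfy $T_j=(T_{j-1}+T_{j+1})/2$.
\endproof

\begin{lem}\label{norms}
Let $h\prec H$ be distributions, let $H$ be supported on $n$ points, and let $D=\max_j(T_j(H)-T_j(h))$. Then
$$\frac1{4n}\|H^\da-h^\da\|_1^2\le\|H\|_2^2-\|h\|_2^2\le2D\|H\|_\infty.$$
\end{lem}
\proof
Summation by parts gives $0\le\langle H^\da-h^\da,w\rangle\le Dw_1$ for every non-increasing $w\ge0$. The choice $w=H^\da+h^\da$ proves the second inequality. The choice $w=h^\da$ shows that $\|H^\da-h^\da\|_2^2\le\|H\|_2^2-\|h\|_2^2$. Finally, $\|H^\da-h^\da\|_1=2\sum(H^\da-h^\da)_+\le2\sqrt n\,\|H^\da-h^\da\|_2$.
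\endproof

Until Theorem \ref{main} we work with \emph{sequences} of data $(p,\lambda,\ell,f)$, whose index is suppressed. Limits and the symbols $o,O,\asymp$ refer to the sequence, and assertions are meant for all sufficiently late terms. The positive constants $c,C$ may change from line to line, and may depend on the sequence but not on the term. To prove an assertion it suffices to prove it along some subsequence of any given subsequence. We therefore pass to subsequences freely. In particular, we assume that $m$ and $p$ have finite or infinite limits and that
$$p/m\to P\in[2,\infty].$$

In the following proof we apply an inverse sumset theorem to level sets of a convolution. This idea comes from Christ's work \cite{Ch} on the Riesz-Sobolev inequality.
\begin{prop}\label{stab}
Let $f\in\F$ and suppose that $\|\phi^\#-\psi\|_1\to0$. Then, after an affine map, $\|f-q\|_1\to0$.
\end{prop}
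\proof
CASE 1: $m\to m_0<\infty$. Put $k_0=\lfloor m_0\rfloor$, $\lambda_0=1/m_0$ and $\beta_0=1-k_0\lambda_0<\lambda_0$. We have $\|q\|_2^2-\|f\|_2^2=\psi(0)-\phi(0)\to0$. By Lemma \ref{norms}, $\|f-\lambda_0\one_A-\beta_0\one_{\{z\}}\|_1\to0$ for a set $A$ of size $k_0$ and a point $z\notin A$. Dilate so that
$$\phi(1)=\phi^\#(1)=(k_0-1)\lambda_0^2+\lambda_0\beta_0+o(1).$$
If $A$ consists of $i$ maximal intervals and contains $j\le2$ neighbours of $z$, then also $\phi(1)=(k_0-i)\lambda_0^2+j\lambda_0\beta_0+o(1)$. Hence $(i-1)\lambda_0=(j-1)\beta_0$. This forces $i=1$, and $j=1$ unless $\beta_0=0$. A translation and possibly a reflection complete this case.

CASE 2: $m\to\infty$. Here $\sum_y|m\phi^\#(y)-(1-\|y\|/m)_+|=o(m)$. Since $\phi\le\lambda$, it follows that $m\phi(0)\to1$. So the function $F=mf$, with values in $[0,1]$, satisfies $\sum F(1-F)=o(m)$. Hence $\|F-\one_A\|_1=o(m)$ for $A=\{F>1/2\}$. It remains to show that a dilate of $A$ differs from an interval in $o(m)$ points.

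The function $d(y)=|(A+y)\setminus A|/m$ is even and subadditive, and $d=1-m\phi+o(1)$ uniformly. Thus, for fixed $\epsilon\in(0,1)$, the set $S_\epsilon=\{d\le\epsilon\}$ has $(2\epsilon+o(1))m$ elements. Let $\epsilon\to0$ so slowly that $|S_\epsilon|\sim2\epsilon m\to\infty$ and $|S_{2\epsilon}|\sim4\epsilon m$. Since $S_\epsilon\pm S_\epsilon\subseteq S_{2\epsilon}$, Theorem \ref{freiman} shows that, after a dilation, $S_\epsilon$ fills a proportion $1-o(1)$ of an interval. Therefore every integer $y$ with $0\le y\le n:=\lfloor3\epsilon m/2\rfloor$ lies in $S_\epsilon-S_\epsilon$, and so $d(y)\le2\epsilon$.

Set $W=\frac1n\sum_{y=0}^{n-1}\one_{A+y}$. Then
$$\|W-\one_A\|_1\le4\epsilon m=o(m),\qquad\sum_z|W(z)-W(z-1)|=\frac{2m\,d(n)}{n}\le\frac83+o(1).$$
By the first estimate, each set $\{W>t\}$ with $0.1\le t\le0.9$ differs from $A$ in $o(m)$ points. If none of these sets were an interval, each would have at least four boundary edges in the cycle $\Z_p$. Integrating over $t$, the second sum would be at least $3.2$, a contradiction.
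\endproof

\section{The case of a fixed number of summands}
In this section and the next, unless stated otherwise, $f$ is extremal, $M=M(p,\lambda,\ell)=f^{*\ell}(x)$, and
$$g(y)=f^{*(\ell-1)}(x-y).$$
When an affine map is applied to $f$, we change $x$ accordingly, so that the same map acts on $g$. Moving a small mass from $y'$ to $y$ changes $f^{*\ell}(x)$ at the rate $\ell(g(y)-g(y'))$. Hence
\begin{equation}\label{opt}
f(y)<\lambda\ \mbox{ and }\ f(y')>0\qquad\Longrightarrow\qquad g(y)\le g(y').
\end{equation}

\begin{defn}
A non-increasing function $G:[0,P/2]\to[-\infty,\infty)$ is a \emph{profile} of $g$ if there are real numbers $y_0$, $\alpha>0$ and $\beta$, depending on the term, such that $\alpha g(y)+\beta\to G(v)$ whenever $\|y-y_0\|/m\to v$ along a subsequence. If $P=\infty$, the value $v=\infty$ is included.
\end{defn}

\begin{lem}\label{profile}
Suppose that $g$ has a profile $G$.
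\begin{itemize}
\item[(a)] If $m$ is bounded and $G$ is strictly decreasing, then $f$ is a fractional progression.
\item[(b)] Let $m\to\infty$, let $G$ be strictly decreasing on $[0,1]$, and suppose that $f$ is not a fractional progression. After a translation and possibly a reflection, $|y_0|\le1$ and $f=\lambda\one_I+r$, where $I$ is an interval with endpoints $\pm m/2+o(m)$ and $r\ge0$ is supported within $o(m)$ of these endpoints. Moreover, there are integers $y_1<y_2$, both equal to $m/2+o(m)$, such that, with $w=y_2-y_1$,
\begin{equation}\label{layer}
g(y_1)\le g(y_2),\qquad\|r\|_1\le4w\lambda=o(1).
\end{equation}
\end{itemize}
\end{lem}
\proof
Translate so that $|y_0|\le1$.

(a) Assume that $y_0\to y_\infty$. We claim that $g(y)>g(y')$ whenever $\|y-y_\infty\|<\|y'-y_\infty\|$ and $\|y-y_\infty\|\le m+1$. Indeed, along a subsequence of exceptions, $y$ would be constant and $y'$ would be constant or escape to infinity. This contradicts the strict monotonicity of $G$.

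Let $d$ be the largest distance from $y_\infty$ to a point of the support of $f$. If $d>m+1$, then \eqref{opt} gives $f=\lambda$ at more than $m$ points, which is impossible. So $d\le m+1$, and \eqref{opt} gives $f=\lambda$ at all points at distance less than $d$.

(b) Fix a small $\eta>0$. For each $v\in\{\frac12-2\eta,\frac12+\eta\}$, we have $g(y)>g(y')$ whenever $\|y\|\le vm$ and $\|y'\|\ge(v+\eta)m$. If $f(y)<\lambda$ at a point with $\|y\|\le(\frac12-2\eta)m$, then \eqref{opt} confines $f$ to fewer than $m$ points. If $f(y')>0$ at a point with $\|y'\|\ge(\frac12+2\eta)m$, then $f=\lambda$ at more than $m$ points. Both conclusions are impossible.

Identify $\Z_p$ with the integers in $(-p/2,p/2)$, and let $I$ be the maximal interval around $0$ on which $f=\lambda$. As $\eta$ was arbitrary, $I$ and $r$ are located as claimed. Since $f$ is not a fractional progression, its support extends at least two steps beyond $I$ on some side. Reflect so that it extends at least as far on the right as on the left. Take $y_1=\max I+1$, and let $y_2$ be the largest point of the support. Then $r$ is supported on at most $2(w+1)\le4w$ points, and \eqref{opt} gives $g(y_1)\le g(y_2)$.
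\endproof

We also record an exact count for three intervals.
\begin{lem}\label{three}
Let $m$ be large, and let $I_1,I_2,I_3$ be intervals with sizes $a_i\in[m-2,m+2]$. Put $z=a_1+a_2-a_3$, and let $d$ be the distance from $y\in\Z_p$ to the sum of the three midpoints. If $d\le m/3$, then
$$\one_{I_1}*\one_{I_2}*\one_{I_3}(y)=a_1a_2-\frac{z^2-1}{4}-d^2.$$
\end{lem}
\proof
Since $p>2m$, we may count in $\Z$. The pairs in $I_1\times I_2$ that cannot be completed to a solution form two triangular corners, made of $i=(z-1)/2\pm d$ diagonals. A corner with $i$ diagonals contains $i(i+1)/2$ pairs.
\endproof

\begin{prop}\label{fixed}
If $\ell\ge3$ is constant and $m\to\infty$, then $f$ is a fractional progression.
\end{prop}
\proof
Let $B_j$ be the $j$-fold convolution of $\one_{[-1/2,1/2]}$ on $\R/P\Z$. If $P=\infty$ we work on $\R$ and set $B_j(\infty)=0$. For $j\ge2$, the function $B_j$ is continuous, even, non-increasing on $[0,P/2]$ and strictly decreasing on $[0,1]$. This follows by induction from $P\ge2$, from $B_2(v)=(1-|v|)_+$, and from $B_{j+1}'(v)=B_j(v+\frac12)-B_j(v-\frac12)$.

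Riemann sums show that, for fixed $j\ge2$,
\begin{equation}\label{spline}
mU^{*j}(y)\to B_j(v)\qquad\mbox{when}\qquad\|y-j(k-1)/2\|/m\to v.
\end{equation}
The same holds for any $h\in\F$ with $\|h-U\|_1\to0$, because $\|h^{*j}-U^{*j}\|_\infty\le j\|h-U\|_1/k$. Taking $h=q$ gives $mM\ge B_\ell(0)-o(1)$.

We first show that $\|f-U\|_1\to0$ after an affine map. Let $i=1$ if $\ell=3$, and $i=2$ otherwise. Put $W=U^{*(\ell-i)}$ and $D_j=T_j(U^{*i})-T_j(f^{*i})$. By Lemma \ref{rearr}, $D_j\ge0$ and $f^{*(\ell-i)}\prec W$. Hence
$$M\le\langle(f^{*i})^\da,W^\da\rangle=\langle(U^{*i})^\da,W^\da\rangle-\sum_{j<p}D_j(W^\da_j-W^\da_{j+1}).$$
The first term on the right is $(B_\ell(0)+o(1))/m$, so the last sum is $o(1/m)$.

Now $D_0=0$, $|D_{j+1}-D_j|\le1/k$, and the maximum of $D_j$ occurs at some $j_0\le2k$. Also $mW_j^\da=B_{\ell-i}(j/2m)+o(1)$ for $j\le2k$. If $D_{j_0}\ge\eta$ for a constant $\eta>0$, then the indices in $[j_0-\eta k/2,j_0]$ contribute at least $c/m$ to the sum, by the strict monotonicity of $B_{\ell-i}$. Thus $D_{j_0}\to0$, and Lemma \ref{norms} yields
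\begin{equation}\label{energy}
\|f^{*i}\|_2^2=\|U^{*i}\|_2^2-o(\lambda).
\end{equation}

CASE 1: $\ell\ge4$. We have $\|\phi\|_2=\|f*f\|_2$ and $\|\psi\|_2^2=\|U*U\|_2^2+o(\lambda)$. By \eqref{energy} and Lemmas \ref{auto} and \ref{norms}, $\|\phi^\#-\psi\|_1\to0$. So Proposition \ref{stab} applies.

CASE 2: $\ell=3$. Here \eqref{energy} says that $F=mf$ satisfies $\sum F(1-F)=o(m)$. Since $f\prec q$, we can write $F=\E\one_A$ for a random set $A$ of size $k$ or $k+1$ and of mean size $m$. Let $A_1,A_2,A_3$ be independent copies of $A$, with sizes $a_1,a_2,a_3$. Put $z=a_1+a_2-a_3$, $t=\lceil z/2\rceil$ and $N=\one_{A_1}*\one_{A_2}*\one_{A_3}(x)$. By Theorem \ref{pollard},
\begin{equation}\label{Nbound}
N\le ta_3+\sum_y(\one_{A_1}*\one_{A_2}(y)-t)_+\le a_1a_2-\lfloor z^2/4\rfloor=:N^*.
\end{equation}

Replacing $A_j$ with $[0,a_j-1]$ turns $f$ into $q$. Apply Lemma \ref{three} to these intervals at an integer nearest to $3(m-1)/2$. The count is at least $N^*-d^2$, and $\E d^2\le\frac14+\frac34\operatorname{Var}(a_1)\le\frac7{16}$. As $f$ is extremal, $\E(N^*-N)\le\frac7{16}$. But $N^*-N$ is a nonnegative integer, so $\PP[N=N^*]\ge\frac9{16}$.

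Fix $A_1,A_2$ for which the conditional probability of this event is at least $\frac9{16}$. By the equality case of Theorem \ref{pollard}, they are progressions with the same difference. Therefore
$$J=\big\{y:\ \one_{A_1}*\one_{A_2}(x-y)>\lceil(a_1+a_2-k)/2\rceil\big\}$$
is a progression with $m-O(1)$ terms. Equality in the first step of \eqref{Nbound} forces $J\subseteq A_3$. Hence $F\ge\frac9{16}$ on $J$, and $\sum_J(1-F)\le\frac{16}9\sum F(1-F)=o(m)$. This gives $\|F-\one_J\|_1=o(m)$, as required.

In both cases we may now assume that $\|f-U\|_1\to0$. By \eqref{spline}, $g$ has the profile $B_{\ell-1}$. Suppose that $f$ is not a fractional progression, and normalize it as in Lemma \ref{profile}(b). Since $mM\ge B_\ell(0)-o(1)$, the translated form of \eqref{spline} gives $\|x\|=o(m)$. With $n=\ell-1$, write
$$f^{*n}=\lambda\one_I*h+r^{*n},\qquad h=\sum_{j=0}^{n-1}f^{*(n-1-j)}*r^{*j}.$$
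For $x-y_2\le z<x-y_1$, the increment of $\lambda\one_I*h$ from $z$ to $z+1$ equals
$$\lambda\big(h(z+1-\min I)-h(z-\max I)\big).$$
The two arguments of $h$ are $o(m)$ and $-m+o(m)$.

If $n\ge3$, then $h=f^{*(n-1)}+o(\lambda)$ uniformly. So each increment is $\lambda^2(B_{n-1}(0)-B_{n-1}(1)+o(1))\ge c\lambda^2$. Moreover $\|r^{*n}\|_\infty\le\lambda\|r\|_1^2=o(w\lambda^2)$.

If $n=2$, then $h=f+r$ and each increment equals $\lambda^2$. Moreover $r*r$ is supported within $o(m)$ of $\{0,\pm m\}$. Since $p>2m$, it vanishes at $x-y_1$ and $x-y_2$.

Either way $g(y_1)-g(y_2)\ge cw\lambda^2>0$, which contradicts \eqref{layer}.
\endproof

\section{The case of many summands}
For fixed $p$ and large $\ell$ the largest nontrivial Fourier coefficients dominate, a fact used for additive tuples in \cite{CPS}. We need estimates that remain valid when $p$ and $m$ grow with $\ell$.

Put $\theta_1=2\pi/p$. Unless stated otherwise, $\theta$ runs over the multiples of $\theta_1$ in $(-\pi,\pi)$, and $\hat h(\theta)=\sum_yh(y)e^{i\theta y}$. Let $\sigma^2\asymp m^2$ be the variance of $q$ on $\Z$, and set
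$$\rho=|\hat q(\theta_1)|,\qquad\xi(\theta)=\min(1,m^2\theta^2).$$
If $H$ is bell-shaped with midpoint $0$ and $\phi\prec H$, then Lemma \ref{rearr} gives, for every $n\ge1$,
\begin{equation}\label{moment}
\sum_\theta|\hat f(\theta)|^{2n}=p\,\phi^{*n}(0)\le p\,H^{*n}(0)=\sum_\theta\hat H(\theta)^n.
\end{equation}
The next two lemmas do not use extremality.

\begin{lem}\label{decay}
We have $\rho\ge e^{-Cm^2/p^2}$. If $f\in\F$ and $\|f-q\|_1\to0$ (for instance, if $f=q$), then, uniformly in $\theta$:
\begin{itemize}
\item[(a)] $1-|\hat f(\theta)|^2\ge(1-o(1))(1-|\hat q(\theta)|^2)\ge c\,\xi(\theta)$;
\item[(b)] $|\hat f(\theta)|\le\rho\,e^{-c\xi(\theta)}$ for $|\theta|\ge2\theta_1$.
\end{itemize}
\end{lem}
\proof
Since $\lambda\le9/10$, the distribution $q$ dominates one fifth of the uniform distribution on $\max(k,2)$ consecutive integers. Hence $1-|\hat q|^2\asymp\xi$. Also $\|\phi-\psi\|_1\to0$, so
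$$1-|\hat f(\theta)|^2\ge\sum_{|y|\le k}\phi(y)(1-\cos\theta y)\ge1-|\hat q(\theta)|^2-o(\xi(\theta)).$$
This proves (a). The other assertions follow once we know that
\begin{equation}\label{gap}
\rho\ge c,\qquad1-|\hat q(\theta)|^2\ge(1+c)(1-\rho^2)\quad\mbox{for }|\theta|\ge2\theta_1.
\end{equation}
Indeed $1-\rho^2=O(m^2/p^2)$, and (a) together with \eqref{gap} gives $\rho^2-|\hat f(\theta)|^2\ge c\,\xi(\theta)$.

If $P=\infty$, then \eqref{gap} follows from (a) and the expansion $1-|\hat q(\theta)|^2=\sigma^2\theta^2(1+O(m^2\theta^2))$.

If $P<\infty$ and $m\to\infty$, then $|\hat q(j\theta_1)|\to|\sin(\pi j/P)|/(\pi j/P)$ for fixed $j\ge1$. This limit is positive for $j=1$ and strictly smaller for $j\ge2$. The bound $|1-e^{i\theta}||\hat q(\theta)|\le2\lambda$ deals with large $j$.

Finally, let $p$ be constant, and pass to the limit of $q$. Its support lies in an open half circle, so $\rho>0$. If $p\ge5$, then $\psi(1)>\psi(2)\ge\psi(3)\ge\cdots$ up to the index $(p-1)/2$. In
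$$|\hat q(j\theta_1)|^2=\psi(0)+2\sum_{y=1}^{(p-1)/2}\psi(y)\cos(j\theta_1y)$$
the cosines are those for $j=1$, permuted. For $j\ne0,\pm1$ the largest one is no longer paired with $\psi(1)$, so the sum is strictly smaller.
\endproof

\begin{lem}\label{gain}
For $f\in\F$ and $\theta\ne0$ we have $|\hat f(\theta)|^2\le\widehat{\phi^\#}(\theta_1)\le\rho^2$. If $\|\phi^\#-\psi\|_1$ is bounded away from $0$, then
$$\widehat{\phi^\#}(\theta)\le|\hat q(\theta)|^2-cm^2\theta^2\qquad\mbox{for }\theta=\theta_1\mbox{ and for }|\theta|\le\frac1{k+1}.$$
\end{lem}
\proof
The first inequality is obtained by rearranging the sum $\sum_y\phi(y)\cos\theta y$. For $0\le n\le(p-1)/2$, put $D(n)=\sum_{|y|\le n}(\psi-\phi^\#)(y)$, which is nonnegative by Lemma \ref{auto}. For any function $\chi$,
\begin{equation}\label{abel}
\sum_y(\phi^\#-\psi)(y)\chi(\|y\|)=\sum_{n=0}^{(p-3)/2}D(n)\big(\chi(n+1)-\chi(n)\big).
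\end{equation}
Take $\chi(n)=1-\cos\theta_1n$, whose increments are at least $c\theta_1^2\min(n+\frac12,\frac{p-1}2-n)$. This gives $\widehat{\phi^\#}(\theta_1)\le\rho^2$.

Now let $\|\phi^\#-\psi\|_1\ge c$. By Lemma \ref{norms}, $D(n)\ge c$ for some $n\le k$. Since $D(0)\le\lambda$ and $D$ changes by at most $2\lambda$ at each step, we get $D(n)\ge c$ for at least $cm$ values of $n\le k$, with a smaller $c$. They differ from $(p-1)/2$, where $D$ vanishes. Thus \eqref{abel} proves the claim for $\theta_1$.

For $|\theta|\le1/(k+1)$, take $\chi(n)=1-\cos\min(|\theta|n,\pi/3)$. Its increments are nonnegative, and are at least $c\theta^2(n+\frac12)$ for $n\le k$. So \eqref{abel} gives
$$\sum_y\phi^\#(y)\chi(\|y\|)\ge1-|\hat q(\theta)|^2+cm^2\theta^2.$$
It remains to bound the left side by $1-\widehat{\phi^\#}(\theta)$. As $\phi^\#$ is bell-shaped, it suffices to compare the means of $\chi(|y|)$ and $1-\cos\theta y$ on each interval $[-n,n]$. If $n|\theta|\le\pi$, the comparison holds termwise. Otherwise the mean of $\cos\theta y$ is at most $\pi/((2n+1)|\theta|)<\frac12$, while $\chi\le\frac12$.
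\endproof

\begin{prop}\label{many}
If $\ell\to\infty$, then $f$ is a fractional progression.
\end{prop}
\proof
By Fourier inversion,
$$pg(y)=\sum_\theta\gamma(\theta)e^{i\theta y},\qquad\gamma(\theta)=e^{-i\theta x}\hat f(\theta)^{\ell-1}.$$
In each of two cases we first find an affine map after which $\|f-q\|_1\to0$. We then write $pg=g_0+g_1$, where $g_0$ collects the terms with $|\theta|\le\max(\theta_1,1/m)$ and is regarded as a real function on $\R/p\Z$. To control $g_1$ we use
$$E=\sum_{|\theta|>\max(\theta_1,1/m)}|\hat f(\theta)|^{\ell-2}.$$
Note that $\sum_\theta|\hat H(\theta)|^2\le p/m$ for every $H\in\F$, by Parseval's identity. Put $R=\sigma\sqrt\ell$.

CASE 1: $p/R\to L\in(0,\infty]$. Set
$$\omega(\theta)=e^{-R^2\theta^2/2},\qquad Z=\sum_{\theta\in\theta_1\Z}\omega(\theta)\asymp p/R.$$
If $H\in\F$ satisfies $|\hat H|\le e^{-c\xi}$ and $n\ge\ell/3$, then, for all $T\ge1$,
\begin{equation}\label{tail1}
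\sum_{T/R<|\theta|\le1/m}R^2\theta^2|\hat H|^n\le Ce^{-cT^2}Z,\qquad\sum_{|\theta|>1/m}|\hat H|^n\le e^{-c\ell}\frac pm=o(Z/\ell).
\end{equation}
Let $x'$ be an integer nearest to $\ell$ times the mean of $q$. For fixed $T$, Taylor's formula gives $e^{-i\theta x'}\hat q(\theta)^\ell=\omega(\theta)+o(1)$ at the $O(Z)$ frequencies with $|\theta|\le T/R$. Using \eqref{tail1} and letting $T\to\infty$, we get
\begin{equation}\label{low1}
pM\ge p\,q^{*\ell}(x')=(1+o(1))Z.
\end{equation}

Suppose that $\|\phi^\#-\psi\|_1\ge c$. Take $H=(\psi+\phi^\#)/2$ and $n=\lfloor\ell/2\rfloor$. Then $\phi\prec H$ and $|\hat H|\le(1+|\hat q|^2)/2\le e^{-c\xi}$. For $|\theta|\le T/R$, Lemma \ref{gain} gives $-o(1)\le\hat H(\theta)\le|\hat q(\theta)|^2-cm^2\theta^2$. So $|\hat H|^n\le\omega^{1+c}+o(1)$ there, with $c$ independent of $T$. By \eqref{moment} and \eqref{tail1},
$$pM\le\sum_\theta|\hat f(\theta)|^{2n}\le\sum_{\theta\in\theta_1\Z}\omega(\theta)^{1+c}+o(Z).$$
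Since $R\theta_1$ is bounded, the right side is at most $(1-c)Z$, contrary to \eqref{low1}. By Proposition \ref{stab} we may therefore assume that $\|f-q\|_1\to0$. Then \eqref{tail1} applies to $f$, by Lemma \ref{decay}(a).

For $|\theta|\le T/R$ we now have $\hat f(\theta)=1+o(1)$ and $|\gamma|\le\omega+o(1)$. Hence
$$|\gamma-\omega|^2\le2(\omega-\operatorname{Re}\gamma)+o(1).$$
By \eqref{tail1} and \eqref{low1}, the sum of the right side over these frequencies is at most $(Ce^{-cT^2}+o(1))Z$. As $T$ is arbitrary, the sum of the left side is $o(Z)$ for every fixed $T$. The Cauchy-Schwarz inequality and \eqref{tail1} then give
$$\sum_{|\theta|\le1/m}(1+R^2\theta^2)|\gamma(\theta)-\omega(\theta)|=o(Z).$$
By Poisson summation,
\begin{equation}\label{shape1}
\frac Rp\,g_0(Rv)=\frac1{\sqrt{2\pi}}\sum_{j\in\Z}e^{-(v+jp/R)^2/2}+o(1),
\end{equation}
where the error and its first two derivatives are uniformly small. The limit is a Gaussian if $L=\infty$. Otherwise it is an $L$-periodic function all of whose Fourier coefficients are positive. So it has a unique maximum (modulo $L$), with negative second derivative there. We put $R_0=R$ and $\kappa=p/R^3$. Then \eqref{tail1} gives $E=o(\kappa m^2)$.

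CASE 2: $p/R\to0$, that is, $\tau:=\ell m^2/p^2\to\infty$. If $H\in\F$ and $\|H-q\|_1\to0$, then Lemma \ref{decay}(b) and the bound $p/m\le\sqrt\ell$ give
\begin{equation}\label{tail2}
\begin{split}
\sum_{2\theta_1\le|\theta|\le1/m}p^2\theta^2|\hat H|^{\ell-1}&\le C\rho^\ell\sum_{j\ge2}j^2e^{-c\tau j^2}=o(\rho^\ell),\\
\sum_{|\theta|>\max(\theta_1,1/m)}|\hat H|^{\ell-2}&\le C\rho^\ell e^{-c\ell}\frac pm=o(\rho^\ell m^2/p^2).
\end{split}
\end{equation}
Choose $x'$ so that the argument of $e^{-i\theta_1x'}\hat q(\theta_1)^\ell$ has absolute value at most $\pi/p\le\pi/3$. Then
\begin{equation}\label{low2}
pM-1\ge p\,q^{*\ell}(x')-1\ge(1-o(1))\rho^\ell.
\end{equation}

Let $n=\lceil p^2/m^2\rceil=o(\ell)$. Lemma \ref{decay}, Parseval's identity and \eqref{moment} with $H=\psi$ show that $\rho^{-2n}=O(1)$ and $\sum|\hat f|^{2n}\le\sum|\hat q|^{2n}=O(1)$. If $\|\phi^\#-\psi\|_1\ge c$, then Lemma \ref{gain} yields
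$$pM-1\le C\max_{\theta\ne0}|\hat f(\theta)|^{\ell-2n}\le C\rho^\ell e^{-c\tau},$$
contrary to \eqref{low2}. So we may again assume that $\|f-q\|_1\to0$.

By \eqref{tail2}, \eqref{low2} and the bound $|\hat f(\theta_1)|\le\rho$, we have $|\gamma(\theta_1)|\asymp\rho^\ell$. Hence, along a subsequence, there are constants $a>0$ and $v_0$ such that
\begin{equation}\label{shape2}
\rho^{-\ell}(g_0(pv)-1)\to a\cos(2\pi(v-v_0))
\end{equation}
uniformly, together with two derivatives. We put $R_0=p$ and $\kappa=\rho^\ell/p^2$. Then \eqref{tail2} gives $E=o(\kappa m^2)$.

We finish the two cases together. Let $y_0$ be a maximum point of $g_0$. By \eqref{shape1} or \eqref{shape2},
\begin{equation}\label{local}
\frac{g_0(y_0+mv)-g_0(y_0)}{\kappa m^2}\to G(v)=
\begin{cases}-bv^2&\mbox{if }P=\infty,\\ b(\cos(2\pi v/P)-1)&\mbox{if }P<\infty,\end{cases}
\end{equation}
for some $b>0$, locally uniformly and together with the first derivative. Indeed, $P<\infty$ occurs only in CASE 2, while $P=\infty$ implies $m=o(R_0)$. As the limiting maximum is unique and nondegenerate, we also have
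$$g_0(y)\le g_0(y_0)-c\kappa\min(R_0^2,\|y-y_0\|^2),$$
which covers $v=\infty$. Since $\|g_1\|_\infty\le E=o(\kappa m^2)$, the strictly decreasing function $G$ is a profile of $g$.

If $m$ is bounded, Lemma \ref{profile}(a) completes the proof. Otherwise suppose that $f$ is not a fractional progression, and apply Lemma \ref{profile}(b). Since $G'(\frac12)<0$, Equation \eqref{local} gives $g_0(y_1)-g_0(y_2)\ge c\kappa mw$. On the other hand,
$$|1-e^{i\theta w}||\hat f(\theta)|\le\|f-f(\cdot+w)\|_1\le2w\lambda+2\|r\|_1\le10w\lambda.$$
Therefore $|g_1(y_1)-g_1(y_2)|\le10w\lambda E=o(\kappa mw)$. Thus $g(y_1)>g(y_2)$, which contradicts \eqref{layer}.
\endproof

The two propositions combine to give our main result.
\begin{thm}\label{main}
There is an absolute constant $K$ with the following property. Let $0<\lambda\le9/10$, let $p>2/\lambda$ be a prime, and let $\ell\ge3$ satisfy $\ell/\lambda\ge K$. If $Y_1,\dots,Y_\ell$ are i.i.d.\ in $\Z_p$ and their distribution is bounded by $\lambda$, then
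$$\max_{x\in\Z_p}\PP[Y_1+\dots+Y_\ell=x]\le\max_{0\le s<1}\ \max_{x\in\Z_p}\ q_s^{*\ell}(x).$$
The bound is attained, and every distribution attaining it is an affine image of some $q_s$.
\end{thm}
\proof
Extremal distributions exist by compactness, and each $q_s$ lies in $\F$. So it suffices to show that extremal distributions are fractional progressions. If no $K$ had this property, there would be a sequence of counterexamples with $\ell m\to\infty$. Along a subsequence, either $\ell\to\infty$, or $\ell$ is constant and $m\to\infty$. This contradicts Proposition \ref{many} or Proposition \ref{fixed}.
\endproof

\begin{rem}
The hypothesis $\ell\ge3$ is needed. Let $k$ be even and $m\notin\Z$. We have $f*f(x)\le\|f\|_2^2\le\|q\|_2^2$, with equality exactly when $f$ is a rearrangement of $q$ and $f(y)=f(x-y)$ for all $y$. This is achieved by putting mass $\lambda$ at $\pm1,\dots,\pm k/2$ and the remaining mass at $0$. No fractional progression achieves it, since its small atom would be an endpoint and could not be a centre of symmetry.
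\end{rem}

\section{An application: explicit optimal bounds}
We now maximize over $s$, beginning with three summands.
\begin{thm}\label{ell3}
Let $\lambda$ be smaller than a suitable absolute constant, and let $p>2/\lambda$ be a prime. Let $u\in[0,1]$ be the distance from $1/\lambda$ to the nearest odd integer. Then
$$M(p,\lambda,3)=\frac34\lambda+\frac{e(u)}4\lambda^3,\qquad e(u)=\begin{cases}1-6u+3u^2&\mbox{if }0\le u\le5/12,\\ 3u^2-3/2&\mbox{if }5/12\le u\le1/2,\\ -3(1-u)^2&\mbox{if }1/2\le u\le1.\end{cases}$$
If $0<u<1/2$, then $q$ is not extremal.
\end{thm}
\proof
By Theorem \ref{main} it suffices to maximize $q_s^{*3}(x)$. Round $s$ and $s+m$ independently at random to neighbouring integers $X$ and $X'$, in such a way that $\E X=s$ and $\E X'=s+m$. Then $mq_s=\E\one_{[X,X'-1]}$. The size of this interval has mean $m$ and variance
$$V=\{s\}(1-\{s\})+\{s+m\}(1-\{s+m\}),$$
where braces denote fractional parts. Its midpoint has mean $s+(m-1)/2$ and variance $V/4$.

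Suppose that $x$ is within $m/4$ of $3s+3(m-1)/2$. Averaging Lemma \ref{three} over three independent such intervals gives
$$4m^3q_s^{*3}(x)=3m^2+1-6V-(2x+3-6s-3m)^2.$$
More distant $x$ are not optimal, because convolutions of intervals are bell-shaped.

Write $m=n\pm u$ with $n$ odd, and put $z=s\pm u/2$. The last square becomes $(2j-6z)^2$, where $j$ is an integer that we may choose. By periodicity and symmetry we may take $0\le z\le1/2$, and then $j\in\{0,1\}$. In this range $6V=12\max(z,u/2)-12z^2-3u^2$. Hence $4m^3M$ equals $3m^2+1+3u^2$ minus the smaller of the minima of
$$12\max(z,u/2)+24z^2\qquad\mbox{and}\qquad12\max(z,u/2)+24z^2-24z+4.$$

Both functions are strictly convex. The first has minimum $6u$, at $z=0$. The second has minimum $5/2$ at $z=1/4$ if $u\le1/2$, and minimum $6u^2-6u+4$ at $z=u/2$ if $u\ge1/2$. Comparing these values gives the formula. Finally, $q$ corresponds to $z=u/2$, which minimizes neither function when $0<u<1/2$.
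\endproof

For the second application, let $\mu$, $\sigma^2$, $\kappa_3$ and $\kappa_4$ be the first four cumulants of $q$ on $\Z$. When $m\notin\Z$, the number $\beta=2\mu-k+1=(m-k)(k+1)/m$ lies in $(0,1)$. We put
$$J=\left[-\frac\beta2,\frac{1-\beta}2\right],\qquad\Lambda(d)=d^2-\operatorname{dist}(d,J)^2.$$
\begin{thm}\label{second}
Fix $\lambda\le9/10$ with $1/\lambda\notin\Z$. As $\ell\to\infty$, for primes $p>\ell(k+1)$,
$$M(p,\lambda,\ell)=\frac1{\sigma\sqrt{2\pi\ell}}\left(1+\frac{A_\ell+o(1)}{\ell}\right),$$
where
$$A_\ell=\frac{\kappa_4}{8\sigma^4}-\frac{\kappa_3^2}{12\sigma^6}-\frac1{2\sigma^2}\min_{x\in\Z}\Lambda\left(x-\ell\mu+\frac{\kappa_3}{2\sigma^2}\right).$$
If $\lambda$ is irrational, the set of $\ell$ for which $q$ is not extremal for any such $p$ has lower density at least $1/2$.
\end{thm}
\proof
By Theorem \ref{main} and the size of $p$, we must maximize $q_s^{*\ell}(x)$ in $\Z$. Put $t=m-k$. Up to translation and reflection, we may take $-t/2\le s\le(1-t)/2$. Then $q_s$ is obtained from $q$ by moving mass $\lambda s$ from $0$ to $k$ if $s\ge0$, and mass $\lambda|s|$ from $k$ to $-1$ if $s\le0$. Its mean is $\mu+\epsilon$, where $\epsilon$ ranges over $J$. Writing $\epsilon_\pm=\max(\pm\epsilon,0)$, its variance is
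\begin{equation}\label{var}
\sigma_s^2=\sigma^2+(1-\beta)\epsilon_++\beta\epsilon_--\epsilon^2\ge\sigma^2+c|\epsilon|.
\end{equation}

These distributions are supported on $[-1,k]$, and their masses at $0$ and $1$ are bounded below. Hence $|\hat q_s(\theta)|\le e^{-c\theta^2}$ for all real $|\theta|\le\pi$. Let $\kappa_{3,s}$ and $\kappa_{4,s}$ be their third and fourth cumulants. For bounded $y=x-\ell(\mu+\epsilon)$, Taylor expansion in the inversion integral gives, uniformly in $s$,
\begin{align*}
q_s^{*\ell}(x)&=\frac1{2\pi}\int_\R e^{-\ell\sigma_s^2\theta^2/2}\left(1+\frac{\ell\kappa_{4,s}\theta^4}{24}-\frac12\Big(y\theta+\frac{\ell\kappa_{3,s}\theta^3}{6}\Big)^2\right)d\theta+o(\ell^{-3/2})\\
&=\frac1{\sigma_s\sqrt{2\pi\ell}}\left(1+\frac1\ell\left(\frac{\kappa_{4,s}}{8\sigma_s^4}-\frac{\kappa_{3,s}^2}{12\sigma_s^6}-\frac1{2\sigma_s^2}\Big(y+\frac{\kappa_{3,s}}{2\sigma_s^2}\Big)^2+o(1)\right)\right).
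\end{align*}
Since $q_s$ is log-concave, so is $q_s^{*\ell}$. The expansion therefore shows that its maximum occurs at a bounded $y$.

By \eqref{var}, the optimal $s$ has $\epsilon=\delta/\ell$ with $\delta$ bounded. With $d=x-\ell\mu+\kappa_3/(2\sigma^2)$, it remains to minimize
$$(d-\delta)^2+(1-\beta)\delta_++\beta\delta_-.$$
The minimum over $\delta$ is $\Lambda(d)$, which proves the formula.

For $q$ itself the same formula holds with $d^2$ in place of $\Lambda(d)$. So, for fixed $\eta>0$ and large $\ell$, the distribution $q$ is not extremal whenever $d+\Z$ is at distance at least $\eta$ from $J$. If $\lambda$ is irrational, then so is $\mu=k-\lambda k(k+1)/2$, and $\ell\mu$ is equidistributed modulo $1$. As $J$ has length $1/2$, the last assertion follows on letting $\eta\to0$.
\endproof

\end{document}
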